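# Decision Markets for Drifting Beliefs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Kash showed that a decision market with a randomized decision rule can lead traders to replace correct prices with uninformative ones. They asked whether some other decision rule and scoring rule do better. We determine how much better is possible in their market format, where a trade's payoff for each action and outcome is fixed when the trade is made.

We consider $n$ actions and two outcomes. The market opens at accurate prices, and successive traders' beliefs differ by at most $\eta$ in each coordinate. Traders are myopic and risk neutral, and they optimize up to a positive tolerance that the designer may choose.

If every action is traded under a common, fixed scoring rule whose curvature is continuous and positive on $[0,1]$, the best decision rule has worst-case regret $\Theta(\min\{1,\eta\sqrt n\})$. Other common scoring rules can do better. However, a regret $\rho\ge\eta$ that is sufficiently far below this bound requires curvature that varies by a factor exponential in $1/\rho$. If the score for one action may depend on the prices of the others, the optimal regret is $\Theta(\eta)$ for every $n\ge2$. It is attained by adding a zero-mean transfer to the quadratic rule.

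**Categories and Subject Descriptors:** J.4 [Computer Applications]: Social and Behavioral Sciences—Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Market Scoring Rules, Randomized Decision Rules, Regret, Lower Bounds

## 1. INTRODUCTION

A decision market lets traders bet on the consequences of several actions and then uses the prices to choose one [6]. Only bets on the chosen action are settled. A trader who finds a mispriced action therefore wants that action chosen, whether or not it is good. She may distort other prices to bring this about, and her distortions become the next trader's opportunities.

Othman and Sandholm [11] exposed this problem for the rule that takes the highest-priced action. Chen and Kash [2] characterized proper scoring rules for all randomized decision rules, but found that properness for one expert does not make a good market. Their Lemma 7.1 gives a strictly proper pair whose market erases correct prices. Their Open Problem 2 asks for a pair with good market incentives. The known positive answer [3, 4] changes the format: it rescales every trader's payment by the final decision probabilities. This leaves open what the original format can achieve.

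We study that question when information arrives gradually. Chen and Kash observe that small differences in beliefs can move a market that is stuck [2, Section 7.2]. Such differences also keep creating small pricing errors. We ask whether a market that starts with correct prices continues to make good decisions while beliefs drift by at most $\eta$ per trade. We assume two outcomes and myopic traders who optimize up to a positive tolerance. Regret is the success probability lost relative to the best action.

*Our main contribution is a pair of tight bounds: the optimal regret is $\Theta(\min\{1,\eta\sqrt n\})$ for conditional markets with a fixed scoring rule of bounded depth ratio, and $\Theta(\eta)$ for general markets in the format of Chen and Kash.*

Here a conditional market applies the same ordinary scoring rule to each action separately. Its depth ratio is the factor by which the rule's curvature varies across prices. We also determine, up to a logarithmic factor in the exponent, the depth ratio that a conditional market needs to get well below $\eta\sqrt n$. For regret $2\eta$, with small $\eta$ and sufficiently large $n\ge1/\eta$, it is $n^{\Theta(1/\eta)}$.

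Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the $\eta\sqrt n$ bound, and Section 5 shows what it costs a conditional market to beat it. Section 6 treats general markets. Section 7 discusses our assumptions and Section 8 concludes.

## 2. BACKGROUND AND RELATED WORK

Strictly proper scoring rules correspond to strictly convex functions [12, 5]. For a binary outcome $o$ and a twice continuously differentiable $g:[0,1]\to\mathbb R$ with $g''>0$, the associated rule pays
$$s(r,o)=g(r)+g'(r)(o-r)$$
for the report $r$. An expert who believes $q$ and reports $r$ gives up, in expectation,
$$B(q,r)=g(q)-g(r)-g'(r)(q-r)=\int_r^q(q-y)\,g''(y)\,dy. \tag{1}$$
The quadratic rule has $g(q)=q^2$ and $B(q,r)=(q-r)^2$.

In a market scoring rule [7], each trader receives the score of her report minus the score of the previous report. The curvature $g''(r)$ is then the *depth* of the market: the number of shares traded per unit of price movement at price $r$.

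The closest work to ours is that of Othman and Sandholm [11] and Chen and Kash [2], whose market format and myopic traders we adopt. The former show that markets using the MAX decision rule can be manipulated, and they choose scoring rules that reduce the incentive to do so. The latter analyze one randomized market. Our lower bounds apply to every randomized decision rule. We know of no earlier bounds on the quality of decisions under drifting beliefs.

Chen, Kash, Ruberry, and Shnayder [3, 4] obtain myopic truthfulness by giving every action positive probability and dividing payments by the final probability of the chosen action. They also show that full support is necessary for strictly proper markets. Wang and Pfeiffer [13] implement this design with securities. In these markets, the size of a bet is determined only at the close, so our lower bounds do not apply. Other approaches replace the market with a single recommender [9] or with competing forecasters who report simultaneously [8].

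Two ingredients of our constructions come from elsewhere. The inverse-square decision probabilities of Section 4 are used in bandit algorithms [1, 14]. Steep exponential scoring rules, used in Section 5, were applied by Oesterheld et al. [10] to limit the misreporting of a single forecaster who influences a binary event.

## 3. OUR MODEL

There are $n\ge2$ actions and two outcomes, success ($o=1$) and failure ($o=0$). Beliefs and prices are vectors in $[0,1]^n$ that give each action's probability of success. We write $\|\cdot\|$ for the maximum norm.

A *decision market* consists of a decision rule $D$, which maps prices to distributions over actions, and real-valued scores $S_{i,o}(R)$. A trader who moves the prices from $P$ to $R$ receives $S_{i,o}(R)-S_{i,o}(P)$ if action $i$ is taken and outcome $o$ occurs. Let
$$S_i(R,q)=qS_{i,1}(R)+(1-q)S_{i,0}(R).$$

Traders are risk neutral and myopic, meaning that each acts as if she were the last. A trader with belief $Q$ therefore expects the profit
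$$\pi(P,R;Q)=\sum_iD_i(R)\big(S_i(R,Q_i)-S_i(P,Q_i)\big).$$
We assume $\sup_R\pi(P,R;Q)<\infty$, which holds whenever the scores are bounded above. The supremum is nonnegative because she may choose $R=P$. A report is *$\tau$-optimal* if its profit is within $\tau$ of the supremum.

**Definition 3.1.** *Let $0<\eta\le1$. A* run *with drift $\eta$ and tolerance $\tau$ consists of beliefs $Q^0,Q^1,\dots$ and prices $P^0,P^1,\dots$ such that $P^0=Q^0$ and, for every $t\ge1$,*

1. *$\|Q^t-Q^{t-1}\|\le\eta$, and*
2. *$P^t$ is $\tau$-optimal at prices $P^{t-1}$ for belief $Q^t$.*

**Definition 3.2.** *A market* guarantees regret $\rho>0$ at drift $\eta$ *if there is a $\tau>0$ such that every run with drift $\eta$ and tolerance $\tau$ satisfies*
$$\max_iQ^t_i-D(P^t)\cdot Q^t\le\rho\qquad\text{for all }t\ge1.$$

The design and the tolerance may depend on $n$ and $\eta$. The tolerance lets us treat discontinuous rules, for which optimal reports need not exist. The definition also prevents a design from relying on favorable tie-breaking, as the market that never pays anything would.

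**Definition 3.3.** *A* conditional market *is a decision market with $S_{i,o}(R)=s(R_i,o)$, where $s$ comes from a function $g$ as in Section 2. Its* depth ratio *is $K=\max g''/\min g''$.*

The decision rule of a conditional market is unrestricted. Profit in such a market is
$$\pi(P,R;Q)=\sum_iD_i(R)\big(B(Q_i,P_i)-B(Q_i,R_i)\big). \tag{2}$$

## 4. OPTIMAL DECISION RULES FOR CONDITIONAL MARKETS

In this section we fix the scoring rule and optimize the decision rule.

**THEOREM 4.1.** *Fix a scoring rule with depth ratio $K$.*

1. *For every decision rule, if the conditional market guarantees regret $\rho$ at drift $\eta$, then $\rho\ge\min\{\tfrac14,\ \tfrac18\eta\sqrt{n/K}\}$.*
2. *Some decision rule guarantees regret $10K^{3/2}\eta\sqrt n$ at drift $\eta$ and keeps $\|P^t-Q^t\|\le\eta$ throughout the run.*

Regret never exceeds one, so for fixed $K$ the optimum is $\Theta(\min\{1,\eta\sqrt n\})$.

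The lower bound comes from a trader who hides a good action. When all prices are equal, some action has probability at most $1/n$, so misreporting that action is cheap. The next lemma says how severely the scoring rule must punish such a report.

**LEMMA 4.1.** *Suppose a conditional market guarantees regret $\rho$ at drift $\eta$. If $z,z'\in[0,1]$, $|z-z'|\le\eta$, and $z+4\rho\le1$, then*
$$B(z+4\rho,z)\ge\frac n4\,B(z,z').$$

PROOF. Let $x=z+4\rho$, $b=B(z,z')$, and $Z=(z,\dots,z)$. Choose $j$ with $D_j(Z)\le1/n$. Open the market with price $x$ on action $j$ and price $z'$ on every other action. Let the first trader believe $x$ for action $j$ and $z$ for every other action.

By (2), reporting $Z$ earns at least $b-(b+B(x,z))/n$. Any report $R$ earns at most $(1-D_j(R))b$, and its regret is $4\rho(1-D_j(R))$. Every report with regret at most $\rho$ therefore earns at most $b/4$.

The guarantee applies to reports arbitrarily close to optimal, so
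$$b-\frac{b+B(x,z)}n\le\frac b4.$$
Hence $B(x,z)\ge(3n/4-1)b\ge nb/4$. $\square$

For the upper bound we must keep pricing errors from growing over time. Given $h>0$, define
$$D_i(R)=\frac{h^2}{(\nu-R_i)^2}, \tag{3}$$
where $\nu=\nu(R)>\max_iR_i$ is the unique value for which these probabilities sum to one. The function $\nu$ is smooth by the implicit function theorem. Under this rule, pushing a price far down reduces the action's probability only as fast as it increases the penalty for the misreport.

**LEMMA 4.2.** *Suppose $1\le g''\le K$, and use (3) with $h=8K^{3/2}\eta$. If $\|P-Q\|\le2\eta$, then every optimal report $R$ satisfies $\|R-Q\|\le2\eta/3$.*

PROOF. Let $\delta=\|R-Q\|$. Assume $\delta>0$, and choose $k$ with $|R_k-Q_k|=\delta$. Put
$$b=2K\eta^2,\qquad y_i=\nu(R)-R_i\ge h,\qquad v_i=B(Q_i,P_i)-B(Q_i,R_i).$$
By (1), $B(Q_i,P_i)\le b$ and $v_i\in[-K\delta^2/2,\,b]$ for every $i$.

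The optimal profit is nonnegative, so (2) gives $D_k(R)B(Q_k,R_k)\le b$. Thus $h^2\delta^2/(2y_k^2)\le b$, or
$$\frac{\delta}{y_k}\le\frac{\sqrt{2b}}h=\frac1{4K}. \tag{4}$$

Differentiating $\sum_iD_i=1$ gives $\partial\nu/\partial R_i=w_i$, where $w_i=y_i^{-3}/\sum_ly_l^{-3}$. Let $\bar v=\sum_iw_iv_i$. Since $\partial B(q,r)/\partial r=g''(r)(r-q)$,
$$\frac{\partial\pi}{\partial R_k}=D_k(R)\left(\frac{2(v_k-\bar v)}{y_k}-g''(R_k)(R_k-Q_k)\right).$$
Moving $R_k$ toward $Q_k$ is feasible and cannot increase profit. Using $g''\ge1$ and (4), we get
$$\delta\le\frac{2|v_k-\bar v|}{y_k}\le\frac{2b}h+\frac{K\delta^2}{y_k}\le\frac\eta2+\frac\delta4.$$
Hence $\delta\le2\eta/3$. $\square$

PROOF OF THEOREM 4.1. Rescale the scores so that $1\le g''\le K$.

For the first part, suppose $\rho\le1/4$. Lemma 4.1 with $z=0$ and $z'=\eta$, together with (1), gives $8K\rho^2\ge n\eta^2/8$. This is the claimed bound.

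For the second part, use the rule of Lemma 4.2. The triples $(P,Q,R)$ with $\|P-Q\|\le2\eta$ and $\|R-Q\|\ge\eta$ form a compact set. On this set, the shortfall of $R$ from the optimal profit is continuous and positive. Choose $\tau>0$ below its minimum.

If $\|P^{t-1}-Q^{t-1}\|\le\eta$, then $\|P^{t-1}-Q^t\|\le2\eta$, and so $\|P^t-Q^t\|\le\eta$. By induction this holds for all $t$. Finally, for every $R$,
$$\max_iR_i-D(R)\cdot R\le\sum_iD_i(R)(\nu-R_i)=h\sum_i\sqrt{D_i(R)}\le h\sqrt n.$$
The regret is therefore at most $h\sqrt n+2\eta\le10K^{3/2}\eta\sqrt n$. $\square$

The logarithmic scoring rule has unbounded depth near $0$ and $1$, but this does not help it. The proof of Lemma 4.1 is unchanged when prices are confined to $(0,1)$, and the logarithmic rule has depth ratio $4/3$ on $[1/4,3/4]$. Taking $z=1/4$ and $z'=1/4+\eta/2$ gives regret $\Omega(\min\{1,\eta\sqrt n\})$ for every decision rule.

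## 5. THE COST OF LOWER REGRET

Theorem 4.1 leaves room for improvement through a larger depth ratio. Its lower bound uses Lemma 4.1 at only one price. Applying the lemma repeatedly shows that the required ratio is exponential.

**THEOREM 5.1.** *If a conditional market guarantees regret $\rho\ge\eta$ at drift $\eta$, its depth ratio satisfies*
$$K\ge\left(\frac{\eta\sqrt n}{17\rho}\right)^{2\lfloor1/(5\rho)\rfloor}.$$

PROOF. Let $m(a)=\int_a^{a+\eta/2}g''$. Take $a\ge0$ with $a+5\rho\le1$, and put $z=a+\eta$. By (1),
$$B(z,a)\ge\frac\eta2\,m(a).$$

The interval $[z,z+4\rho]$ is covered by $\lceil8\rho/\eta\rceil\le9\rho/\eta$ of its subintervals of length $\eta/2$. Let $a'$ be the left endpoint of the one with the largest integral of $g''$. Then $a'\le a+5\rho$, and (1) gives
$$B(z+4\rho,z)\le4\rho\int_z^{z+4\rho}g''\le\frac{36\rho^2}\eta\,m(a').$$
Lemma 4.1 with $z'=a$ now yields
$$m(a')\ge\frac{n\eta^2}{288\rho^2}\,m(a).$$

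Starting from $a=0$, we can repeat this step $\lfloor1/(5\rho)\rfloor$ times. Any two values of $m$ have ratio at most $K$, and $288<17^2$. $\square$

Exponential growth in depth is also sufficient. Call the lowest-indexed action with the highest price the *leader*. For $0<\zeta<1$, set
$$\varepsilon=\zeta/8,\qquad\beta=\varepsilon/n,\qquad\tau=\beta\zeta^2/2. \tag{5}$$
The *$\varepsilon$-greedy rule* gives probability $\alpha=1-\varepsilon+\beta$ to the leader and $\beta$ to every other action.

For a trader with belief $Q$, let $C(R)=\sum_kD_k(R)B(Q_k,R_k)$ be her cost of misreporting. The next lemma shows that once she has picked a leader, she approximately reports her belief capped at the leader's price. We use it again in Section 6.

**LEMMA 5.1.** *Suppose $g''\ge1$ and $D$ is $\varepsilon$-greedy, with parameters (5). Fix $P$ and $Q$, and suppose $\pi(P,R;Q)+C(R)$ depends on $R$ only through its leader. Then every $\tau$-optimal report $R$, with leader $i$, satisfies*
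$$|R_k-\min\{Q_k,R_i\}|\le\zeta\qquad\text{for all }k.$$

PROOF. Every vector whose $i$th coordinate is maximal is a limit of reports with leader $i$. Thus $R$ minimizes
$$\alpha B(Q_i,R_i)+\beta\sum_{k\ne i}B(Q_k,R_k)$$
to within $\tau$ over all such vectors.

For $k\ne i$, the point $c=\min\{Q_k,R_i\}$ lies between $R_k$ and $Q_k$. Moving $R_k$ to $c$ saves at least $\beta(R_k-c)^2/2$. Hence $|R_k-c|\le\zeta$.

For $k=i$, we must exclude $R_i>Q_i+\zeta$. In that case, lower every price above $R_i-\zeta/2$ to that level. The net saving is at least
$$\int_{R_i-\zeta/2}^{R_i}g''(r)\left(\frac{\alpha\zeta}2-(n-1)\beta\right)dr\ge\frac\zeta2\left(\frac\zeta4-\frac\zeta8\right)>\tau,$$
a contradiction. $\square$

**THEOREM 5.2.** *Let $0<\zeta<1$ and $\lambda=(2/\zeta)\ln(64n/\zeta^2)$. The conditional market with $g(q)=e^{\lambda q}$ and the $\varepsilon$-greedy rule of (5) has depth ratio $e^\lambda$. It guarantees regret $\eta+3\zeta$ at every drift $\eta$.*

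PROOF. By (2), Lemma 5.1 applies. Hence $P^t_k\le Q^t_k+\zeta$ throughout any run.

Consider a trade from $P$ to $R$ under belief $Q$. Let $i$ be the leader of $R$, let $j$ be the leader of $Q$, and put $x=Q_j$. Suppose $Q_i<x-\eta-2\zeta$. Since $P_i\le Q_i+\eta+\zeta$ and $R_j\le R_i\le Q_i+\zeta$, each of $Q_i$, $P_i$, and $R_j$ is at most $x-\zeta$.

Let $\omega=(1+\lambda)e^{-\lambda\zeta}$. Because $1+\lambda\le(2/\zeta)e^{\lambda\zeta/2}$, our choice of $\lambda$ gives $\omega\le\beta/4$. From the first expression in (1),
$$B(Q_i,P_i)\le\omega e^{\lambda x},\qquad B(x,R_j)\ge(1-\omega)e^{\lambda x}.$$
Comparing $R$ with the truthful report gives
$$
\begin{aligned}
\pi(P,R;Q)-\pi(P,Q;Q)&\le B(Q_i,P_i)-\beta B(x,R_j)\\
&\le e^{\lambda x}(2\omega-\beta)\le-\beta/2<-\tau.
\end{aligned}
$$
This contradicts $\tau$-optimality. So $Q_i\ge x-\eta-2\zeta$, and the regret is at most $\eta+2\zeta+\varepsilon$. $\square$

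**COROLLARY 5.1.** *Suppose $2\eta\le\rho\le\min\{1/5,\ \eta\sqrt n/34\}$. Let $K^*$ be the infimum of the depth ratios of conditional markets that guarantee regret $\rho$ at drift $\eta$. Then*
$$\ln K^*=\Omega\!\left(\frac1\rho\ln\frac{\eta\sqrt n}\rho\right)\qquad\text{and}\qquad\ln K^*=O\!\left(\frac1\rho\ln\frac n\rho\right).$$
*If also $\rho=2\eta$ and $n\ge1/\eta$, then $K^*=n^{\Theta(1/\eta)}$.*

PROOF. Combine Theorem 5.1 with Theorem 5.2 for $\zeta=\rho/6$. $\square$

## 6. GENERAL DECISION MARKETS

Chen and Kash allow the score for an action to depend on the entire report. This freedom removes the factor $\sqrt n$ without any variation in depth. Consider
$$S_{i,o}(R)=2R_io-R_i^2-2\eta\big(R_i-D(R)\cdot R\big). \tag{6}$$

The last term is a transfer between actions, with mean zero under $D(R)$. It has no effect on a single expert. In the characterization of [2, Theorem 4.1], it only changes the choice of subgradient. In a market, however, the next trader pays this term under a decision that she controls. It rewards her for choosing an action that was already priced highly.

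**THEOREM 6.1.** *Let $\zeta=\eta^2/5$ and let $D$ be the $\varepsilon$-greedy rule of (5). The scoring rule (6) takes values in $[-3,3]$ and is strictly proper for $D$ in the single-expert sense of [2]. Its market guarantees regret $3\eta$ at drift $\eta$, with tolerance $\eta^6/(2000n)$.*

PROOF. The bound on scores is immediate. A single expert with belief $Q$ expects
$$\sum_kD_k(R)\big(Q_k^2-(Q_k-R_k)^2\big).$$
Truthful reporting maximizes $\sum_kD_k(R)Q_k^2$, and $D$ has full support. So $R=Q$ is her unique optimum.

In the market, put $I_k=(Q_k-P_k)^2+2\eta P_k$. A report $R$ with leader $i$ earns
$$\pi(P,R;Q)=(1-\varepsilon)I_i-C(R)+\beta\sum_kI_k-2\eta\,D(P)\cdot P,$$
where $C$ is the cost for the quadratic rule. Hence Lemma 5.1 applies.

Consider a trade from $P$ to $R$ in a run. Let $Q'$ be the previous belief and $Q$ the current one. There is a $y\in[0,1]$ such that
$$|P_k-\min\{Q'_k,y\}|\le\zeta\qquad\text{for all }k.$$
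This holds with $y=1$ at the opening, and by Lemma 5.1 afterwards. Define
$$e_k=Q_k-\min\{Q'_k,y\}=\max\{Q_k-Q'_k,\ Q_k-y\}\ge-\eta.$$
Since $I_k=(Q_k-P_k-\eta)^2+2\eta Q_k-\eta^2$, we have
$$\big|I_k-\big((e_k-\eta)^2+2\eta Q_k-\eta^2\big)\big|\le4\zeta. \tag{7}$$

Let $i$ be the leader of $R$ and $j$ the leader of $Q$. If $e_i\le\eta$, then $(e_i-\eta)^2\le4\eta^2$. Otherwise $\eta<e_i=Q_i-y\le Q_j-y\le e_j$, so $(e_i-\eta)^2\le(e_j-\eta)^2$. In either case, (7) gives
$$I_i-I_j\le4\eta^2+8\zeta-2\eta(Q_j-Q_i).$$

Comparing $R$ with the truthful report gives $I_i-I_j\ge-\tau/(1-\varepsilon)\ge-\zeta$. Therefore
$$Q_j-Q_i\le2\eta+\frac{9\zeta}{2\eta}=2.9\,\eta.$$
Randomization adds at most $\varepsilon=\eta^2/40$ to the regret. $\square$

No market improves on this by more than a constant factor. The next theorem assumes no continuity, symmetry, or properness, and no bound on the scores beyond the finiteness of optimal profits.

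**THEOREM 6.2.** *For every $n\ge2$ and $0<\eta\le1$, no decision market guarantees regret $\eta/640$ at drift $\eta$.*

The idea is that a market with smaller regret would run out of incentives. We find a trade that shrinks the profit available to every trader in a fixed family. After enough such trades, leaving the prices alone is nearly optimal for two traders who disagree about the best action.

Suppose such a market exists, with tolerance $\tau$. Open it at the zero vector and use only beliefs in $[0,\eta]^n$. These beliefs can arrive in any order. Call a price vector *reachable* if it occurs in one of these runs.

Say that an action is at *level* $k\in\{0,\dots,4\}$ if its success probability is $k\eta/4$. For $1\le k\le4$, let $T(i,k)$ be the belief with action $i$ at level $k$ and all other actions at level $k-1$. Let $\gamma=1/160$, and say that a report $X$ *selects* $i$ if $D_i(X)\ge1-\gamma$. By the regret guarantee, every $\tau$-optimal report for $T(i,k)$ at reachable prices selects $i$. Define
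$$u_P(i,k)=\sup_X\pi(P,X;T(i,k)),\qquad N(P)=\max_{i,\ 1\le k\le3}u_P(i,k).$$
The function $u_P(i,k)$ is nonnegative. It is convex in $k$ because it is a supremum of affine functions.

Fix reachable prices $P$ and a number $0<\theta\le\tau$. For each $(i,k)$, choose a report $R^{i,k}$ that is $\theta$-optimal at $P$ for $T(i,k)$. Let $W$ be the set of these reports, all of which are reachable. For $R\in W$, let
$$f^R_i(k)=S_i(R,k\eta/4)-S_i(P,k\eta/4),\qquad0\le k\le4.$$
This is affine in $k$. Finally, put
$$L=\max_{R\in W}\Big(\max_{i,k}f^R_i(k)-\min_{i,k}f^R_i(k)\Big),\qquad\delta=\gamma L+\theta.$$

**LEMMA 6.1.** *For every $R\in W$:*

*(a) $|u_R(i,k)-u_P(i,k)+f^R_i(k)|\le\delta$ for all $i$ and $1\le k\le4$.*

*(b) If $R=R^{i,k}$, then $u_R(i,k)\le\delta$ and $f^R_i(k)\ge-\delta$.*

*(c) $u_R(j,k)\le u_R(i,k+1)+2\delta$ for $j\ne i$ and $1\le k\le3$.*

PROOF. Write
$$F^R(X,Q)=\sum_lD_l(X)\big(S_l(R,Q_l)-S_l(P,Q_l)\big).$$
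Payments are differences of scores, so
$$\pi(R,X;Q)=\pi(P,X;Q)-F^R(X,Q),\qquad\pi(P,R;Q)=F^R(R,Q). \tag{8}$$

Suppose $X$ selects $i$, and $Q$ is one of the beliefs $T(\cdot,\cdot)$ with action $i$ at level $k$. Then $F^R(X,Q)=(1-\gamma)f^R_i(k)+\gamma c$ for some $c$ between the minimum and maximum of $f^R$. This gives the following fact.

$(*)$ For fixed $R$, $i$, and $k$, all such values $F^R(X,Q)$ are within $\gamma L$ of one another and of $f^R_i(k)$.

For (a), both $P$ and $R$ are reachable, so both suprema may be restricted to reports that select $i$. Now apply (8) and $(*)$.

For (b), let $Q=T(i,k)$ and let $X$ select $i$. Then
$$\pi(R,X;Q)\le\theta+F^R(R,Q)-F^R(X,Q)\le\delta.$$
Also, $f^R_i(k)\ge\pi(P,R;Q)-\gamma L\ge-\delta$.

For (c), let $Y=R^{j,k}$, $Q=T(j,k)$, and $Q'=T(i,k+1)$. Both beliefs put action $j$ at level $k$. For any $X$ that selects $j$, applying $(*)$ to both $Y$ and $R$ gives
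$$
\begin{aligned}
\pi(R,X;Q)&\le\theta+F^Y(Y,Q)-F^R(X,Q)\\
&\le2\delta+F^Y(Y,Q')-F^R(Y,Q')\\
&=2\delta+\pi(R,Y;Q').
\end{aligned}
$$
Taking the supremum over $X$ proves the claim. $\square$

**LEMMA 6.2.** *$N(R^{1,4})\le\frac{14}{15}N(P)+\frac{28}3\theta$.*

PROOF. First let $R=R^{j,4}$ for any $j$. By (b), $u_R(j,4)\le\delta$. By (c), $u_R(i,3)\le3\delta$ for $i\ne j$, and then $u_R(j,2)\le5\delta$. Convexity gives $u_R(j,3)\le3\delta$. Applying (c) twice more, we obtain for every action $i$
$$u_R(i,3)\le3\delta,\qquad u_R(i,2)\le5\delta,\qquad u_R(i,1)\le7\delta. \tag{9}$$
In particular, $N(R^{1,4})\le7\delta$.

It remains to bound $\delta$ in terms of $N=N(P)$. Take any $R=R^{j,k}$ and write $f=f^R$. By (a) and $u_R\ge0$,
$$f_i(1),\ f_i(2),\ f_i(3)\le N+\delta\qquad\text{for all }i. \tag{10}$$

We claim that $u_R(j,3)\le3N+6\delta$.

- For $k=4$, this follows from (9).
- For $k=3$, it follows from (b).
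- For $k=2$, (b) and (10) give $f_j(3)=2f_j(2)-f_j(1)\ge-N-3\delta$. Now apply (a).
- For $k=1$, choose $i\ne j$. The belief $T(i,1)$ puts $j$ at level $0$, so $(*)$ gives $f_j(0)\le\pi(P,R;T(i,1))+\gamma L\le N+\delta$. With (b), this yields $f_j(3)=3f_j(1)-2f_j(0)\ge-2N-5\delta$. Now apply (a).

By (c), $u_R(i,2)\le3N+8\delta$ for $i\ne j$, and then $u_R(j,1)\le3N+10\delta$. Convexity gives $u_R(j,2)\le3N+8\delta$ as well. By (a),
$$f_i(2)\ge-3N-9\delta\qquad\text{for all }i.$$

Let $\sigma_i=N+\delta-f_i(2)$, so that $0\le\sigma_i\le4N+10\delta$. By (10), the slope of $f_i$ has absolute value at most $\sigma_i$. Its values at levels $0$ through $4$ therefore lie in $[N+\delta-3\sigma_i,\ N+\delta+\sigma_i]$. Since $R\in W$ was arbitrary, $L\le16N+40\delta$.

It follows that $\delta\le N/10+\delta/4+\theta$, so $\delta\le\frac2{15}N+\frac43\theta$. Multiplying by $7$ proves the lemma. $\square$

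PROOF OF THEOREM 6.2. Apply Lemma 6.2 repeatedly with $\theta=\tau/200$. Along the resulting run, $\limsup_tN(P^t)\le140\theta<\tau$. So some reachable $P$ has $N(P)<\tau$.

At these prices, the report $P$ earns zero and is $\tau$-optimal for both $T(1,1)$ and $T(2,1)$. It must then select both action $1$ and action $2$, which is impossible. $\square$

## 7. DISCUSSION

### 7.1 Inaccurate Opening Prices

Lemma 5.1 holds at any current prices. The markets of Theorems 5.2 and 6.1 therefore meet their regret bounds from the second trade onward, however they are opened. They also meet them one trade after an arbitrary jump in beliefs. In particular, they cannot stay stuck with a bad decision as the market in [2, Lemma 7.1] does. We prove no such recovery for the rule of Theorem 4.1.

### 7.2 Trader Behavior

The lower bounds of Sections 4 and 5 involve only one trader. They hold when she really is last, and they do not depend on how she chooses among optimal reports.

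Our proof of Theorem 6.2 does use the positive tolerance. This assumption does not by itself force regret. In the rescaled markets of [3, 4], with quadratic scores and an $\varepsilon$-greedy rule, nearly optimal reports are nearly truthful. Those markets can guarantee any positive regret in the sense of Definition 3.2. Theorem 6.2 shows that achieving this requires leaving the format of [2].

Our upper bounds rely on myopia. A trader who anticipates later trades may behave differently.

**OPEN PROBLEM 1.** *Can a market in this format achieve regret $O(\eta)$ in equilibrium with forward-looking traders?*

## 8. CONCLUSION

We gave a quantitative answer to Chen and Kash's question about randomized decision markets, for myopic traders with drifting beliefs. With a fixed common scoring rule of bounded depth ratio, the best decision rule has regret $\Theta(\min\{1,\eta\sqrt n\})$. A conditional market can reach substantially lower regret only if its depth varies exponentially across prices.

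The more general scores that Chen and Kash introduced avoid this cost. A transfer that a single expert would ignore gives the quadratic rule regret at most $3\eta$ for any number of actions. Under our definition of a guarantee, this is optimal in their format up to a constant factor.
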